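# Learning Plackett–Luce Weights under Unknown Positional Censoring: A Separation between Short and Long Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

Positional censoring hides comparisons according to the places that items occupy in a latent ranking. Migali et al. (2026) showed that the order of the items can be learned without knowing the censoring mechanism. We ask whether the strength of the preferences can be learned too, for a Plackett–Luce model with $n$ items, a bounded weight ratio, and polynomially many observations. The answer depends on the length of the observed rankings.

If each observation lists a fixed number of items, then in the worst case over mechanisms only the order survives. Any continuous increasing distortion of the weights can, after an arbitrarily small perturbation, be concealed by a suitable pair of mechanisms, to within any inverse power of $n$ in total variation. For example, no learner can always tell whether the best item beats the worst with probability below $0.51$ or above $0.99$.

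If instead the observations contain chains of $h\ge(2\ln n)^{20}$ items and the weights are evenly spread, an explicit polynomial-time algorithm recovers all the weights, up to a common scale, with error $O(h^{-1/20})$. It needs no other assumption on the mechanism.

## 1. Introduction

People who report preferences choose what to report. A user may name a few favorites and a few disappointments and say nothing about the rest. Whether a comparison is recorded then depends on where its items stand in that user's own ranking, so the data are Missing Not At Random. Fahandar et al. (2017) modeled this effect by *rank-dependent coarsening*, and Migali et al. (2026) extended the model to *positional censoring*. Their PIRATE algorithm recovers the order of the items under every such mechanism, for a class of ranking models that includes Plackett–Luce (PL).

Many applications need more than an order. A reward model is averaged over the outcomes of a policy, a leaderboard reports how far apart its entries are, and a recommender predicts choice probabilities. All of these depend on the PL weights. Fahandar et al. listed the estimation of the weights under unknown coarsening as a basic learning task, and then concentrated on the order. The finite-sample guarantees for the weights that we know of require the missingness to be ignorable or to have a known form.

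**Research Goal.** We study the following question.

> *When the positional censoring mechanism is unknown, what can polynomially many observations reveal about the PL weights beyond their order?*

**Summary of Contributions.** All results concern PL models with a bounded weight ratio and large $n$.

- In Section 3, we formulate the problem and check that the order is learnable from polynomially many observations under every mechanism, provided the weights are polynomially separated.
- In Section 4, we prove a converse for lists of any fixed length. No nonconstant continuous functional of the weight profile can be consistently estimated under all mechanisms from polynomially many observations. A weaker obstruction holds at *every* smooth mechanism that avoids a fixed fraction of the bottom positions: there, no polynomial convergence rate is possible.
- In Section 5, we show that long rankings remove the obstruction. For evenly spread weights, the TRIAD algorithm attains error $O(h^{-1/20})$ under every mechanism that shows a chain of $h\ge(2\ln n)^{20}$ items with probability at least $1/n$.

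Thus longer rankings supply information that no polynomial number of short ones can replace. Section 2 fixes notation, Appendix A discusses related work, and Appendices B–D contain the proofs.

## 2. Preliminaries

### 2.1. Notation

We write $[n]=\{1,\dots,n\}$. A ranking is a permutation $\pi$ of $[n]$, where $\pi(l)$ is the position of item $l$. The transposition of $i$ and $j$ is $\tau_{i,j}$, and TV denotes total variation distance. Smooth means infinitely differentiable.

### 2.2. Ranking Model

Given weights $\theta\in(0,\infty)^n$, let $\Theta_r=\sum_{l:\pi(l)\ge r}\theta_l$. The PL model is

$$\rho_\theta(\pi)=\prod_{r=1}^n\frac{\theta_{\pi^{-1}(r)}}{\Theta_r}.\tag{1}$$

Equivalently, each item $l$ has an independent exponential *clock* $E_l$ of rate $\theta_l$, and items are ranked by increasing clock (see Yellott, 1977). In particular, the relative order of any subset of the items is again PL. If $\pi(i)=r<s=\pi(j)$, then (1) gives

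$$\frac{\rho_\theta(\pi\circ\tau_{i,j})}{\rho_\theta(\pi)}=\prod_{t=r+1}^{s}\frac{\Theta_t}{\Theta_t+\theta_i-\theta_j}.\tag{2}$$

### 2.3. Observation Model

We use the model of Migali et al. (2026). A *mechanism* $\psi$ is a distribution over nonempty strict partial orders $\prec_{\rm pos}$ on the positions, each compatible with $<$. The order $\prec_{\rm pos}$ is drawn independently of $\pi$. The learner sees that $i$ precedes $j$ exactly when $\pi(i)\prec_{\rm pos}\pi(j)$, and does not see the positions. We write $P_{\theta,\psi}$ for the law of one observation and $p_{i,j}$ for the probability of seeing $i$ precede $j$.

An *$h$-list mechanism*, with $h\ge2$, is a distribution over tuples $\mathbf r=(r_1<\dots<r_h)$. It reveals the list $(\pi^{-1}(r_1),\dots,\pi^{-1}(r_h))$. This is rank-dependent coarsening with lists of length $h$.

## 3. Problem Formulation

The learner receives $T$ independent draws from $P_{\theta,\psi}$ and knows neither $\theta$ nor $\psi$. Its goal is to estimate $\theta$ up to scale, or some feature of $\theta$, with $T$ polynomial in $n$. In the analysis, items are numbered from best to worst.

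A *profile* is a continuously differentiable function $\vartheta:[0,1]\to(0,\infty)$ with negative derivative. It defines the weights $\theta_l=\vartheta(l/n)$ for every $n$. Our impossibility result applies already to such weights. Our algorithm handles a larger class.

**Definition 3.1** (Evenly Spread Weights)**.** Let $\kappa\ge2$. The weights are *$\kappa$-spread* if $\theta_n=1$, $\theta_1\le\kappa$, $\theta_l-\theta_{l+1}\ge n^{-\kappa}$ for all $l<n$, and

$$\frac{l'-l}{\kappa n}\le\theta_l-\theta_{l'}\le\frac{\kappa(l'-l)}{n}\qquad\text{whenever }l'-l\ge\sqrt n .$$

After rescaling, the weights of any profile are $\kappa$-spread for some $\kappa$ that does not depend on $n$.

**Proposition 3.2** (Polynomial Margins)**.** *Let $\theta\in[1,\kappa]^n$ and $\theta_i>\theta_j$. Under every mechanism,*

$$p_{i,j}-p_{j,i}\ge(\theta_i-\theta_j)\,\kappa^{-3}(n+1)^{-2\kappa-3}.$$

Hence PIRATE, or simply pairwise majority, learns the order of $\kappa$-spread weights from polynomially many observations.

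## 4. Short Rankings: Only the Order Survives

### 4.1. Concealing an Increasing Distortion

**Theorem 4.1** (Concealment)**.** *Fix $0<a<b$, $\eta>0$, and continuous strictly increasing maps $\phi_1,\dots,\phi_s:[a,b]\to(0,\infty)$. There are smooth maps $\tilde\phi_u:[a,b]\to(0,\infty)$, with positive derivative and $\sup|\tilde\phi_u-\phi_u|\le\eta$, that have the following property.*

*For all integers $h\ge2$ and $K\ge1$, all sufficiently large $n$, and every $\theta\in[a,b]^n$, there are $h$-list mechanisms $\psi_0,\dots,\psi_s$ such that*

$$\mathrm{TV}\big(P_{\theta,\psi_0},\,P_{\tilde\phi_u(\theta),\psi_u}\big)\le n^{-K}\qquad\text{for all }u\in[s].$$

*Here $\tilde\phi_u$ acts coordinatewise, and the threshold on $n$ does not depend on $\theta$.*

One data distribution is therefore compatible, for polynomial sample sizes, with approximations of any finitely many prescribed distortions. Deleting comparisons from a list cannot increase total variation. So the theorem also holds for observations of any fixed nonempty shape on $h$ items.

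**Corollary 4.2** (No Cardinal Feature Is Learnable)**.** *Let $J$ be a real functional on profiles that is continuous in the supremum norm, and fix $h$ and $K$. Suppose that an estimator, given the true order and $n^K$ observations, converges in probability to $J(\vartheta)$ for every profile $\vartheta$ and every sequence of $h$-list mechanisms. Then $J$ is constant.*

Two examples show the extent of the loss.

- Let $J=\vartheta(0)/(\vartheta(0)+\vartheta(1))$, the limiting probability that the best item beats the worst. There are indistinguishable instances with $J<0.51$ and $J>0.99$.
- Let $J=\ln\vartheta(\frac12)-\frac12\ln\vartheta(0)-\frac12\ln\vartheta(1)$. Its sign says whether the median item has higher utility than a fair lottery between the best and the worst. There are indistinguishable instances with opposite signs.

In all these instances, the full order is learnable by Proposition 3.2.

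**Idea of the proof.** Suppose first that the mechanism could read the clocks. Give each item an independent random walk with positive steps, and count the steps completed before the item's clock rings. If one step has Laplace transform $\zeta$, the count of item $l$ equals $m$ with probability $\zeta(\theta_l)^m(1-\zeta(\theta_l))$. Two models with step transforms $\zeta_0,\zeta_1$ and weights satisfying $\zeta_1(\theta'_l)=\zeta_0(\theta_l)$ thus have identically distributed counts.

Now let the steps be bounded above and below. An item with a much smaller count then rang earlier in both models. Reporting items with widely separated counts is therefore truthful in both, and the reports have the same law. We show that the maps $\zeta_1^{-1}\circ\zeta_0$ are dense among increasing maps.

A positional mechanism reads ranks rather than clocks. This creates a discrepancy of order $1/n$, which a polynomial sample could detect. However, the discrepancy is essentially an entire function of exponential type in the weights of the reported items. Such a function can be canceled by a change of the mechanism that is only $n^{o(1)}$ times as large. The correction creates a smaller discrepancy of the same kind, and we iterate.

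### 4.2. Every Smooth Mechanism Is Hard

The mechanisms of Theorem 4.1 are designed for the distortion. Smaller distortions can be concealed at a mechanism fixed in advance.

**Theorem 4.3** (No Polynomial Rate)**.** *Let $\omega\ge0$ be smooth and compactly supported on $\mathbb R^h$. Suppose that $\omega(t)=0$ whenever $t_h\ge1-\beta$, for some $\beta\in(0,1)$, and that $\omega$ is positive at some point with $0<t_1<\dots<t_h$. Let $\psi(\mathbf r)\propto\omega(\mathbf r/n)$.*

*Fix $0<a<b$, $c\in(0,1)$ and $K$. For $\theta\in[a,b]^n$, define positive weights $\theta'$ by $\theta_l=\theta'_l+n^{-c}(\theta'_l)^2$. For all large $n$ and every such $\theta$, there is an $h$-list mechanism $\psi'$ with*

$$|\psi'(\mathbf r)-\psi(\mathbf r)|\le n^{-c/2}\psi(\mathbf r)\ \text{ for all }\mathbf r,\qquad \mathrm{TV}(P_{\theta,\psi},P_{\theta',\psi'})\le n^{-K}.$$

The log-odds of $i$ against $j$ differ between these instances by an amount of order $n^{-c}|\theta_i-\theta_j|$, and $c$ is arbitrarily small. The theorem covers, for example, uniformly random pairs in which the bottom one percent of positions is smoothly faded out. It does not cover exactly uniform pairs.

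## 5. Long Rankings: The TRIAD Algorithm

### 5.1. Algorithm

Concealment used wide gaps between the reported positions. A long list cannot have wide gaps everywhere, so it contains consecutive entries whose clocks nearly coincide. Such entries obey two approximate identities that do not depend on the mechanism.

1. The frequency of $(i,j,k)$ minus that of $(j,i,k)$ is $\theta_i-\theta_j$ times a symmetric function of the three items. This determines the weights up to an affine map.
2. The frequency of $(i,j)$ is $\theta_i\theta_j$ times a function of $\theta_i+\theta_j$. Comparing two pairs with the same sum determines the offset.

Neither clocks nor positions are observed. But the average quality of the listed items declines as the clocks advance. The algorithm detects a wide gap by comparing the entries just before a triple with those just after it, and it discounts that triple.

---

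**Algorithm 1** TRIAD (Triple Ratios In ADjacent entries).

**Input:** a length $h$ and $T$ observations. Put $L=\lfloor h^{1/20}\rfloor$ and $m=L^{15}$, and replace $h$ by $L^{20}$.

1. Order the items by pairwise majority and rename them $1,\dots,n$.
2. From each observation, draw a chain $(J_1,\dots,J_h)$ uniformly among its chains of $h$ items. An observation with no such chain contributes zero in Step 4.
3. For $m<v\le h/2-m-2$, put
$$Y_v=\frac1{mn}\sum_{w=1}^m\big(J_{v+2+w}-J_{v-w}\big),\qquad \Lambda_v=\exp(-L^5|Y_v|).$$
4. Let $\hat Q(i,j,k)$ be the sample mean of $\sum_v\Lambda_v\mathbb I[(J_v,J_{v+1},J_{v+2})=(i,j,k)]$. Let $\hat Q(i,j)=\sum_k\hat Q(i,j,k)$.
5. Put $\hat t_1=0$, $\hat t_n=1$ and, for $1<j<n$,
$$\hat t_j=\frac{\hat Q(1,j,n)-\hat Q(j,1,n)}{\hat Q(1,n,j)-\hat Q(n,1,j)}.$$
6. Choose $j<n$ minimizing $|\hat t_j-\frac12|$, and put $\hat\gamma=\big(1-\hat Q(1,n)/\hat Q(j,j+1)\big)_+^{1/2}$.
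7. **Return** $\hat\theta_l=1+\hat\gamma-2\hat\gamma\,\hat t_l$ for $l\in[n]$.

If a step is undefined, return arbitrary weights.

---

Chains can be counted and sampled by dynamic programming, so the running time is polynomial in $n$ and $T$.

### 5.2. Guarantee

**Theorem 5.1** (Recovery from Long Rankings)**.** *For every $\kappa\ge2$ there are constants $C$ and $n_0$ such that the following holds. Let $n\ge n_0$, $(2\ln n)^{20}\le h\le n$ and $\delta\in(0,1)$. Let $\theta$ be $\kappa$-spread, and let $\psi$ be any mechanism whose partial order contains a chain of $h$ positions with probability at least $1/n$. If $T\ge n^{6\kappa+16}\ln(2/\delta)$, then with probability at least $1-\delta$,*

$$\max_{l\in[n]}\Big|\hat\theta_l-\frac{2\theta_l}{\theta_1+\theta_n}\Big|\le C\,h^{-1/20}.$$

The normalized weights lie in $[1/\kappa,2]$. So all utility differences and all win probabilities are also recovered with error $O(h^{-1/20})$. The mechanism may be an arbitrary mixture, may report only adjacent positions, and may report only the bottom of the ranking.

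## 6. Conclusions

With lists of fixed length and polynomial samples, the order is the only thing that can be guaranteed under unknown positional censoring. This holds even when the model is known to be PL. With chains of polylogarithmic length, evenly spread weights become learnable under every mechanism.

The results are asymptotic. The threshold on $n$ in Theorem 4.1 can be very large for strong distortions, and the exponents in Theorem 5.1 are not optimized. We show that the concealed laws are superpolynomially close and do not claim that they are equal. We leave open where, between constant and polylogarithmic length, the transition occurs.

## References

- Aiyer, S. and Shao, H. How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795, 2026.
- Alovisetti, D., Mussi, M., and Metelli, A. M. Learning a ranking from human feedback in log-concave random utility models. arXiv:2610.07973, 2026.
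- Azari Soufiani, H., Parkes, D. C., and Xia, L. Computing parametric ranking models via rank-breaking. ICML, 2014.
- Chen, Y., Fan, J., Ma, C., and Wang, K. Spectral method and regularized MLE are both optimal for top-K ranking. *Annals of Statistics*, 2019.
- Chen, Y.-C., Fuh, C. C., and Tsai, S. E. Learning preference from observed rankings. arXiv:2602.16476, 2026.
- Chernoff, H. and Savage, I. R. Asymptotic normality and efficiency of certain nonparametric test statistics. *Annals of Mathematical Statistics*, 1958.
- Fahandar, M. A., Hüllermeier, E., and Couso, I. Statistical inference for incomplete ranking data: the case of rank-dependent coarsening. ICML, 2017.
- Hajek, B., Oh, S., and Xu, J. Minimax-optimal inference from partial rankings. NeurIPS, 2014.
- Hougaard, P. Survival models for heterogeneous populations derived from stable distributions. *Biometrika*, 1986.
- Khetan, A. and Oh, S. Data-driven rank breaking for efficient rank aggregation. *JMLR*, 2016.
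- Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.
- Migali, C., Genalti, G., Metelli, A. M., and Mussi, M. Learning to rank from incomplete rankings. ICML, 2026.
- Ridder, G. The non-parametric identification of generalized accelerated failure-time models. *Review of Economic Studies*, 1990.
- Yellott, J. I. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *Journal of Mathematical Psychology*, 1977.

## A. Related Works

**Learning the order.** Fahandar et al. (2017) study the consistency of rank aggregation for PL pairs under rank-dependent coarsening. They observe that fitting PL to such data biases the weights, which leaves open whether a better estimator could remove the bias. Migali et al. (2026) give sample complexity bounds for the order under general positional censoring. Alovisetti et al. (2026) study ranking recovery in log-concave random utility models under specified feedback, such as winner feedback.

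**Learning the weights.** Hajek et al. (2014) and Chen et al. (2019) obtain optimal rates when the compared items are selected independently of the latent ranking. Azari Soufiani et al. (2014) and Khetan and Oh (2016) study consistent rank breaking when the relevant positional structure is available to the learner. Chen et al. (2026) correct for selection driven by item exposure, a different source of missingness.

**Techniques.** The fact that randomization can replace an exponential rate by a Laplace exponent underlies classical non-identifiability results for duration models (Hougaard, 1986; Ridder, 1990). Our clock construction builds on that idea. The additional difficulties here are to keep the reports truthful, to reach arbitrary increasing maps, and to use ranks alone.

Taylor expansion of smooth functions of ranks goes back to Chernoff and Savage (1958). Moment matching is a standard tool for lower bounds (Lepski et al., 1999). Aiyer and Shao (2026) use it to show that repeated comparisons are necessary under heterogeneous preferences. Their obstruction comes from heterogeneity, whereas our population follows a single PL model.

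## B. Proof of Proposition 3.2

Fix $r<s$ and fill the positions from the top. The required item is chosen at position $r$, and again at position $s$, with conditional probability at least $1/(\kappa n)$. At any other step, if $k\ge1$ items besides $i,j$ remain, one of them is chosen with probability at least $k/(k+2\kappa)\ge(1+1/k)^{-2\kappa}$. Each $k$ occurs at most once, so

$$\Pr[\pi(i)=r,\ \pi(j)=s]\ge(\kappa n)^{-2}(n+1)^{-2\kappa}.$$

By (2), swapping $i$ and $j$ multiplies the probability of each such ranking by at most $1-(\theta_i-\theta_j)/(\kappa n)$. Sum over the pairs $r\prec_{\rm pos}s$, of which there is at least one, and average over $\psi$. ∎

## C. Analysis of Short Rankings

Constants in this appendix may depend on $a,b,h,K$ and other fixed objects, but not on $n$ or $\theta\in[a,b]^n$.

Let $\mathcal X=\{0<x_1<\dots<x_h\}$. For a bounded function $g$ with bounded support in $\mathcal X$, and for an entire function $G$ on $\mathbb C^h$, write

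$$\hat g(z)=\int_{\mathcal X}g(x)e^{-\langle z,x\rangle}dx,\qquad \Pi(z)=\prod_kz_k,\qquad\|G\|_A=\sup_z|G(z)|e^{-A|z|_1}.$$

For a tuple $\mathbf i$ of $h$ distinct items, let $\theta_{\mathbf i}=(\theta_{i_1},\dots,\theta_{i_h})$. For a possibly signed function $\omega$, define

$$\mathcal P_\theta\omega(\mathbf i)=\sum_{r_1<\dots<r_h}\omega(\mathbf r/n)\Pr[\pi(i_k)=r_k\text{ for all }k].$$

If $\omega\ge0$, normalizing $\mathcal P_\theta\omega$ gives the observation law under $\psi(\mathbf r)\propto\omega(\mathbf r/n)$. Suppose two such functions are bounded below by a positive constant and differ uniformly by $O(n^{-K})$. Then their laws are $O(n^{-K})$ apart in total variation. Since $K$ is arbitrary, bounds of this form suffice.

Finally, put $F_\theta(x)=\frac1n\sum_l(1-e^{-\theta_lx})$, acting coordinatewise on vectors. It satisfies $1-e^{-ax}\le F_\theta(x)\le1-e^{-bx}$ and $F_\theta'(x)\ge ae^{-bx}$, and each of its derivatives is bounded. So if $g$ is smooth and supported in a fixed compact subset of $\mathcal X$, then $g\circ F_\theta^{-1}$, extended by zero, is smooth. It vanishes for $t_h\ge1-\beta$ with a fixed $\beta>0$, and its $C^{2K}$ norm is $O(\|g\|_{C^{2K}})$.

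### C.1. A Common Laplace Transform

**Lemma C.1.** *Given $\phi_1,\dots,\phi_s$ and $\eta$ as in Theorem 4.1, there are smooth probability densities with compact support in $(0,\infty)$ whose Laplace transforms $\zeta_0,\dots,\zeta_s$ satisfy $|\zeta_u^{-1}\circ\zeta_0-\phi_u|\le\eta$ on $[a,b]$.*

*Proof.* Let $\phi_0$ be the identity. At a cost of $\eta/2$, assume that all $\phi_u$ are piecewise linear on a common grid $a=t_0<\dots<t_N=b$.

Choose $y_0<\dots<y_N$ with increments that decrease fast enough to make the broken line through the points $(\phi_u(t_j),y_j)$ concave for every $u$. Extended linearly, this line is

$$\chi_u(z)=\min_{j\in[N]}(\alpha_{uj}+\beta_{uj}z),\qquad\beta_{uj}>0,$$

and $\chi_u\circ\phi_u=\chi_0$ on $[a,b]$. Add a common constant to the $y_j$ so that all $\alpha_{uj}>0$.

For large $M$, place mass $e^{-M\alpha_{uj}}$ at $M\beta_{uj}$ for each $j$, and place the remaining probability at $M^2$. Convolve with a fixed smooth density supported in $[1,2]$, and let $\zeta_u$ be the Laplace transform of the result. As $M\to\infty$, we have $-M^{-1}\ln\zeta_u\to\chi_u$ uniformly on compact subsets of $(0,\infty)$.

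Take $0<\eta'\le\eta/2$ smaller than every $\phi_u(a)$. Since $\chi_u$ is strictly increasing, for large $M$ and all $t\in[a,b]$,

$$\zeta_u(\phi_u(t)+\eta')<\zeta_0(t)<\zeta_u(\phi_u(t)-\eta').$$

Each $\zeta_u$ is a decreasing diffeomorphism from $(0,\infty)$ onto $(0,1)$, so the claim follows. ∎

### C.2. From Clocks to Ranks

**Lemma C.2** (Expansion)**.** *Fix $\beta\in(0,1)$. There are constants $A,C$ such that the following holds for every smooth compactly supported $\omega$ that vanishes for $t_h\ge1-\beta$. With $g=\omega\circ F_\theta$, there is an entire function $R$ with $\|R\|_A\le C\|\omega\|_{C^{2K}}/n$ and*

$$\big|\mathcal P_\theta\omega(\mathbf i)-\Pi(\theta_{\mathbf i})\,(\hat g+R)(\theta_{\mathbf i})\big|\le C\|\omega\|_{C^{2K}}\,n^{-K}\qquad\text{for all }\mathbf i.$$

*The function $R$ is real on $\mathbb R^h$. It may depend on the whole vector $\theta$, but not on $\mathbf i$.*

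*Proof.* Condition on $E_{i_k}=x_k$ for all $k$, where $x\in\mathcal X$. Then

$$\pi(i_k)=k+\sum_{l\notin\mathbf i}\mathbb I[E_l<x_k]=:nF_\theta(x_k)+V_k,$$

and therefore

$$\mathcal P_\theta\omega(\mathbf i)=\Pi(\theta_{\mathbf i})\int_{\mathcal X}e^{-\langle\theta_{\mathbf i},x\rangle}\,\mathbb E\,\omega\big(F_\theta(x)+V/n\big)\,dx.\tag{3}$$

The means are $\mathbb EV_k=k-\sum_{j=1}^h(1-e^{-\theta_{i_j}x_k})$. By independence, a joint cumulant of $V$ of order $d\ge2$ has the form

$$\sum_{l=1}^np(e^{-\theta_lx_1},\dots,e^{-\theta_lx_h})-\sum_{j=1}^hp(e^{-\theta_{i_j}x_1},\dots,e^{-\theta_{i_j}x_h})$$

for a fixed polynomial $p$ of degree at most $d$. The first sum is $O(n)$ and does not depend on $\mathbf i$.

A moment of order $d$ is a sum of products of cumulants, and each product has at most $\lfloor d/2\rfloor$ factors of order two or more. Hence $\mathbb EV^\alpha=\mathcal M_\alpha(x,\theta_{\mathbf i})$, where $\mathcal M_\alpha(x,z)$ is a polynomial of degree at most $|\alpha|$ in the variables $e^{-z_jx_k}$. Its coefficients are $O(n^{\lfloor|\alpha|/2\rfloor})$, uniformly in $x$, and do not depend on $\mathbf i$. In particular, $\mathbb E|V|^{2K}=O(n^K)$.

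Expand $\omega$ in (3) around $F_\theta(x)$ through order $2K-1$. The remainder contributes $O(\|\omega\|_{C^{2K}}n^{-K})$. The constant term gives $\hat g$, and the other terms give

$$R(z)=\int_{\mathcal X}e^{-\langle z,x\rangle}\sum_{1\le|\alpha|<2K}\frac{\partial^\alpha\omega(F_\theta(x))}{\alpha!\,n^{|\alpha|}}\,\mathcal M_\alpha(x,z)\,dx.$$

The integrand vanishes unless $x_h\le X:=a^{-1}\ln(1/\beta)$. Also $\lfloor d/2\rfloor-d\le-1$ for every $d\ge1$. Thus $R$ is entire and satisfies the stated bound with $A=2KX$. ∎

**Lemma C.3** (Approximation)**.** *Fix $A\ge1$ and a compact box $I=I_1\times\dots\times I_h\subset\mathcal X$ with nonempty interior. Let $G$ be entire and real on $\mathbb R^h$, with $\|G\|_A\le1$. For large $n$ there is a smooth real $g$ supported in $I$ such that*

$$\|g\|_{C^{2K}}\le n^{o(1)},\qquad\sup_{[a,b]^h}|\hat g-G|\le n^{-K}.$$

*The bounds are uniform in $G$.*

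*Proof.* Let $D\ge1$ be an integer. Fix a smooth $\chi_k\ge0$ supported in $I_k$ and equal to one on a subinterval.

The coefficients of a polynomial of degree at most $D$ are bounded by $C^D$ times its $L^2$ norm on that subinterval. To see this, expand it in the orthonormal Legendre polynomials of the subinterval, whose coefficients are at most $C^D$. So the Gram matrix $(\int\chi_kx^{j+j'}dx)_{0\le j,j'\le D}$ has least eigenvalue at least $C^{-D}$. Inverting it gives functions $b_{k,j}$, each equal to $\chi_k$ times a polynomial, with

$$\int b_{k,j}(x)x^{j'}dx=\mathbb I[j=j']\quad(0\le j,j'\le D),\qquad\|b_{k,j}\|_{C^{2K}}\le C^D.$$

Cauchy's estimate with radii $\alpha_k/A$ gives $|\partial^\alpha G(0)|\le(eA)^{|\alpha|}$. Put

$$g(x)=\sum_{|\alpha|\le D}(-1)^{|\alpha|}\partial^\alpha G(0)\prod_kb_{k,\alpha_k}(x_k).$$

Then $\|g\|_{C^{2K}}\le C^D$, and all derivatives of $\hat g-G$ of order at most $D$ vanish at zero.

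For $z\in[a,b]^h$, the function $t\mapsto(\hat g-G)(tz)$ is bounded by $C^D$ on the circle $|t|=D$. The Schwarz lemma then gives $|\hat g(z)-G(z)|\le(C/D)^D$. Choose $D=\lceil2K\ln n/\ln\ln n\rceil$. Then $C^D=n^{o(1)}$ and $(C/D)^D=n^{-2K+o(1)}$. ∎

**Lemma C.4** (Correction)**.** *Fix $A$, $c>0$ and a box $I$ as above. Let $G$ be entire and real on $\mathbb R^h$, with $\|G\|_A=O(n^{-c})$. Then there is a real function $\tilde\omega$ supported in $F_\theta(I)$ with $\|\tilde\omega\|_\infty\le n^{-c+o(1)}$ and, uniformly in $\mathbf i$,*

$$\mathcal P_\theta\tilde\omega(\mathbf i)=\Pi(\theta_{\mathbf i})G(\theta_{\mathbf i})+O(n^{-K}).$$

*Proof.* Enlarge $A$ so that $A\ge1$ and it serves in Lemma C.2 for functions supported in $F_\theta(I)$. Put $G_0=G$. Given $G_j$, let $g_j$ be its approximation from Lemma C.3, after scaling, and put $\omega_j=g_j\circ F_\theta^{-1}$. Let $R_j$ be the function that Lemma C.2 assigns to $\omega_j$, and put $G_{j+1}=-R_j$.

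For large $n$, the two lemmas give $\|G_{j+1}\|_A\le n^{-1/2}\|G_j\|_A$ and

$$\mathcal P_\theta\omega_j(\mathbf i)=\Pi(\theta_{\mathbf i})(G_j-G_{j+1})(\theta_{\mathbf i})+O\big(n^{-K+o(1)}\|G_j\|_A\big).$$

Take $\tilde\omega=\sum_{j<2K}\omega_j$. The main terms telescope, and $\|G_{2K}\|_A=O(n^{-K})$. Finally, $\|\omega_j\|_\infty\le n^{o(1)}\|G_0\|_A$ for each $j$. ∎

### C.3. Proof of Theorem 4.1

Take the densities of Lemma C.1 and put $\tilde\phi_u=\zeta_u^{-1}\circ\zeta_0$ for $u=0,\dots,s$. These maps are smooth, have positive derivative, and do not depend on $h$, $K$ or $n$. The map $\tilde\phi_0$ is the identity.

Let $[c_0,c_1]\subset(0,\infty)$ contain the supports of all the densities. Choose integers $m_1=1$ and $m_{k+1}>(m_k+1)c_1/c_0$.

Fix $u$, and let $\Sigma_m$ be the sum of the first $m$ independent draws from the $u$th density. Define

$$g_k(x)=\Pr[\Sigma_{m_k}\le x]-\Pr[\Sigma_{m_k+1}\le x].$$

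This function is smooth, nonnegative, nonzero, and supported in $[m_kc_0,(m_k+1)c_1]$. These intervals are disjoint and increasing in $k$, so $g(x)=\prod_kg_k(x_k)$ has compact support in $\mathcal X$. Integration by parts gives

$$\Pi(z)\hat g(z)=\prod_{k=1}^h\zeta_u(z_k)^{m_k}\big(1-\zeta_u(z_k)\big).\tag{4}$$

Let $\theta'=\tilde\phi_u(\theta)$ and $\omega=g\circ F_{\theta'}^{-1}$. The entries of $\theta'$ lie in a fixed compact subinterval of $(0,\infty)$, so the lemmas above apply to $\theta'$. Lemma C.2 gives a function $R$ with $\|R\|_A=O(1/n)$.

Choose a box $I$ on which $g$ is bounded below by a positive constant, and apply Lemma C.4 to $-R$. For large $n$, the function $\omega+\tilde\omega$ is nonnegative and so defines a mechanism $\psi_u$. By (4) and the identity $\zeta_u(\theta'_l)=\zeta_0(\theta_l)$,

$$\mathcal P_{\theta'}(\omega+\tilde\omega)(\mathbf i)=\prod_{k=1}^h\zeta_0(\theta_{i_k})^{m_k}\big(1-\zeta_0(\theta_{i_k})\big)+O(n^{-K}).$$

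The main term does not depend on $u$ and is bounded below by a positive constant. Normalizing completes the proof. ∎

### C.4. Proof of Corollary 4.2

Suppose that $J(\vartheta)\ne J(\vartheta_1)$. Apply Theorem 4.1 to $\phi=\vartheta_1\circ\vartheta^{-1}$ with exponent $K+1$. For small $\eta$, the profile $\tilde\phi\circ\vartheta$ still has a value of $J$ different from $J(\vartheta)$. The two laws of $n^K$ observations are within $1/n$ in total variation, so the estimator cannot be consistent for both. ∎

### C.5. Proof of Theorem 4.3

Put $\varepsilon=n^{-c}$. For large $n$ we have $\theta'\in[a/2,b]^n$. Apply Lemma C.2 to $\omega$ under $\theta$ and under $\theta'$, obtaining $(g,R)$ and $(g_*,R_*)$. Since $|F_\theta-F_{\theta'}|=O(\varepsilon)$, we have $\|\hat g-\hat g_*\|_A=O(\varepsilon)$.

Let $H=\hat g+R$, so that $\|H\|_A=O(1)$. At $z=\theta'_{\mathbf i}$,

$$\mathcal P_\theta\omega(\mathbf i)=\Pi(z)\Big[\prod_k(1+\varepsilon z_k)\cdot H(z_1+\varepsilon z_1^2,\dots,z_h+\varepsilon z_h^2)\Big]+O(n^{-K}).$$

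Holding $H$ fixed, expand the bracket in $\varepsilon$ through order $\lceil K/c\rceil$. The remainder is $O(n^{-K})$ on $[a/2,b]^h$, and the constant term is $H(z)$. Every other coefficient is a finite sum of polynomials times derivatives of $H$. By Cauchy's estimate, it has bounded $\|\cdot\|_{A+1}$ norm. Consequently,

$$\mathcal P_\theta\omega(\mathbf i)-\mathcal P_{\theta'}\omega(\mathbf i)=\Pi(\theta'_{\mathbf i})G(\theta'_{\mathbf i})+O(n^{-K}),\qquad\|G\|_{A+1}=O(n^{-c}).$$

Fix a compact box in $\{0<t_1<\dots<t_h<1\}$ on which $\omega$ is bounded below by a positive constant. Its preimage under $F_{\theta'}$ lies in a fixed compact set and has side lengths bounded below. So the preimage contains a box $I$ from a fixed finite family. This also shows that $\mathcal P_{\theta'}\omega$ is bounded below by a positive constant.

Lemma C.4, applied under $\theta'$, gives $\tilde\omega$ with $|\tilde\omega|\le n^{-c+o(1)}\omega$ and

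$$\mathcal P_{\theta'}(\omega+\tilde\omega)=\mathcal P_\theta\omega+O(n^{-K}).$$

Take $\psi'(\mathbf r)\propto(\omega+\tilde\omega)(\mathbf r/n)$. ∎

## D. Analysis of the TRIAD Algorithm

Constants now depend only on $\kappa$, and $n$ is large. We have $h=L^{20}\le n$, $m=L^{15}$ and $L\ge\ln n$. Put $B=3\kappa+8$ and

$$S(x)=\sum_le^{-\theta_lx},\quad W(x)=\sum_l\theta_le^{-\theta_lx},\quad\nu_x(l)=\frac{\theta_le^{-\theta_lx}}{W(x)},\quad\mu(x)=\sum_l\frac ln\,\nu_x(l).$$

Define the typical time $x_r$ of position $r$ by $S(x_r)=n-r+1$. Call $r$ *early* if $n-r+1\ge h/2$. The first $\lfloor h/2\rfloor$ positions of any list are early.

### D.1. The Latent Ranking

**Lemma D.1.**

*(a) The functions $\ln S$, $\ln W$ and $x\mapsto\ln\nu_x(l)$ are $\kappa$-Lipschitz, and $(\ln S)'\le-1$. Moreover, $x_r\le\ln n\le L$, $\ \nu_{x_r}(l)\ge n^{-\kappa-1}/\kappa$, and $x_{r+1}-x_r\ge1/(\kappa n)$.*

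*(b) For early $r$, both $1/W(x_r)$ and $1/W(x_{r+1})$ equal $(1+O(1/h))(x_{r+1}-x_r)$.*

*(c) There is a constant $c_*>0$ such that $\mu'(x)\ge c_*L^{-2}$ on $[0,L]$.*

*Proof.* Part (a) follows from $1\le\theta_l\le\kappa$ and $\int_{x_r}^{x_{r+1}}W=1$. For early $r$, we have $W\ge S\ge h/2-1$ on $[x_r,x_{r+1}]$. The interval therefore has length $O(1/h)$, which gives (b).

For (c), let $l,l'$ be independent with law $\nu_x$. Differentiation gives

$$\mu'(x)=\frac1{2n}\,\mathbb E\big[(l'-l)(\theta_l-\theta_{l'})\big],$$

and the quantity inside the expectation is nonnegative. The last $\lceil n/L\rceil$ items have weights at most $1+2\kappa/L$. So for $x\le L$ we have $W(x)\ge(n/L)e^{-x-2\kappa}$, and hence $\max_l\nu_x(l)=O(L/n)$. With probability at least $1/2$, it follows that $|l-l'|\ge cn/L\ge\sqrt n$ for a constant $c>0$. Definition 3.1 now gives (c). ∎

Let $M_r=\sum_{l:\pi(l)\ge r}\theta_l\,l/n$.

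**Lemma D.2** (Concentration)**.** *With probability at least $1-n^{-B}$, every early $r$ satisfies*

$$\Theta_r=(1+O(L^{-7}))W(x_r),\qquad M_r/\Theta_r=\mu(x_r)+O(L^{-7}).$$

*Proof.* Put $x^+=x_r+L^{-7}$ and $x^-=\max(0,x_r-L^{-7})$, so that $S(x^\pm)\ge h/4$. Consider the sums $\sum_la_l\mathbb I[E_l\ge x^\pm]$ with $a_l=1$, $a_l=\theta_l$, or $a_l=\theta_ll/n$. By Bernstein's inequality and a union bound, with probability at least $1-n^{-B}$ all these sums, for all early $r$, are within

$$O\big(\sqrt{S(x^\pm)\ln n}+\ln n\big)=O(L^{-9})\,S(x^\pm)$$

of their means. The case $a_l=1$, together with $(\ln S)'\le-1$, shows that

$$\{l:E_l\ge x^+\}\subseteq\{l:\pi(l)\ge r\}\subseteq\{l:E_l\ge x^-\}.$$

The means of the two weighted sums at $x^\pm$ are within a factor $e^{\pm\kappa L^{-7}}$ of $W(x_r)$ and $\mu(x_r)W(x_r)$, respectively. The claim follows. ∎

**Lemma D.3** (Local Probabilities)**.** *For $q\le3$ distinct items $i_1,\dots,i_q$ and early positions $r_1<\dots<r_q$,*

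$$\Pr[\pi(i_k)=r_k\text{ for all }k]=(1+O(L^{-6}))\prod_{k=1}^q\nu_{x_{r_k}}(i_k).$$

*Proof.* Condition on the relative order of the other items. Let $\Theta'_t$ be the total weight of those other items that would occupy positions at least $t$ if each $i_k$ were placed at $r_k$. Put $\sigma_t=\sum_{k:r_k\ge t}\theta_{i_k}$. By (1), the conditional probability of the event is

$$\prod_k\frac{\theta_{i_k}}{\Theta'_{r_k}+\sigma_{r_k}}\ \prod_{t<r_q,\ t\notin\{r_1,\dots,r_q\}}\Big(1+\frac{\sigma_t}{\Theta'_t}\Big)^{-1}.$$

Whatever the actual ranking is, $|\Theta'_t-\Theta_t|\le2q\kappa$. So by Lemma D.2, outside a set of relative orders of probability at most $n^{-B}$, we have $\Theta'_t=(1+O(L^{-7}))W(x_t)$ for all early $t$.

In that case the first product is $(1+O(L^{-7}))\prod_k\theta_{i_k}/W(x_{r_k})$. By Lemma D.1(b) and $x_r\le L$, the logarithm of the second product is $-\sum_k\theta_{i_k}x_{r_k}+O(L^{-6})$. The exceptional probability is absorbed in the error term by the lower bound on $\nu$ in Lemma D.1(a). ∎

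### D.2. The Discount Factors

The positions of the chain drawn in Step 2 form a uniformly random $h$-chain of $\prec_{\rm pos}$. They are therefore independent of $\pi$. Condition on them, call them $r_1<\dots<r_h$, and write $\xi_v=x_{r_v}$. For now, suppose that the items carry their true ranks as names.

For the indices $v$ of Step 3, define

$$y_v=\frac1m\sum_{w=1}^m\big(\mu(\xi_{v+2+w})-\mu(\xi_{v-w})\big)\ge0,\qquad\lambda_v=e^{-L^5y_v}.$$

Call $v$ *tight* if $\xi_{v+2}-\xi_v\le(B/c_*)L^{-2}$.

**Lemma D.4.**

*(a) With probability $1-O(n^{-B})$, we have $\Lambda_v=(1+O(L^{-2}))\lambda_v$ for all $v$.*

*(b) If $v$ is not tight, then $\lambda_v\le n^{-B}$.*

*(c) Some tight $v$ has $\lambda_v\ge e^{-16}$.*

*Proof.* (a) Given the items in positions before $r_v$, the mean of $J_v/n$ is $M_{r_v}/\Theta_{r_v}$. So the differences $J_v/n-M_{r_v}/\Theta_{r_v}$ are bounded martingale differences. By Azuma's inequality, with probability at least $1-n^{-B}$ their average over every window of $m$ entries is $O(\sqrt{\ln n/m})=O(L^{-7})$. Combined with Lemma D.2, this gives $Y_v=y_v+O(L^{-7})$.

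(b) By monotonicity and Lemma D.1(c),

$$y_v\ge\mu(\xi_{v+2})-\mu(\xi_v)\ge BL^{-4}.$$

Hence $\lambda_v\le e^{-BL}\le n^{-B}$.

(c) The sequence $\mu(\xi_v)$ is increasing and lies in $[0,1]$. Telescoping gives $\sum_vy_v\le2m+2$. There are at least $h/4$ indices, so one of them has $y_v\le16L^{-5}$. It is tight by (b). ∎

### D.3. The Two Identities

Let $Q$ be the expectation of $\hat Q$ when the items are named correctly. Define

$$U(i,j,k)=\mathbb E\sum_{v\text{ tight}}\lambda_v(\xi_{v+1}-\xi_v)\,\nu_{\xi_v}(i)\nu_{\xi_v}(j)\nu_{\xi_v}(k),\qquad H(s)=\mathbb E\sum_{v\text{ tight}}\frac{\lambda_ve^{-s\xi_v}}{W(\xi_v)^2}.$$

The expectations are over the list positions, with value zero when there is no chain. The function $U$ is symmetric, and $\ln H$ is $L$-Lipschitz.

A chain exists with probability at least $1/n$. Lemmas D.1(a) and D.4(c) therefore give, for a constant $c>0$,

$$U(i,j,k)\ge cn^{-3\kappa-5},\qquad\theta_i\theta_jH(\theta_i+\theta_j)\ge cn^{-2\kappa-3}.\tag{5}$$

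**Lemma D.5.** *For distinct items $i,j,k$ with $i<j$,*

$$Q(i,j,k)-Q(j,i,k)=(1+O(L^{-2}))(\theta_i-\theta_j)\,U(i,j,k)+O(n^{1-B}),\tag{6}$$

$$Q(i,j)=(1+O(L^{-2}))\,\theta_i\theta_j\,H(\theta_i+\theta_j)+O(n^{1-B}).\tag{7}$$

*Proof.* Fix the positions and an index $v$. Swapping entries $v$ and $v+1$ leaves $\Lambda_v$ unchanged. By (2), the contribution of $v$ to the left side of (6) is therefore exactly

$$\mathbb E\Big[\Lambda_v\,\mathbb I[(J_v,J_{v+1},J_{v+2})=(i,j,k)]\Big(1-\prod_{t=r_v+1}^{r_{v+1}}\frac{\Theta_t}{\Theta_t+\theta_i-\theta_j}\Big)\Big].$$

The integrand lies in $[0,1]$. The exceptional events of Lemmas D.2 and D.4(a) thus contribute $O(n^{-B})$. By Lemma D.4(b), so does the whole expression when $v$ is not tight.

Let $v$ be tight. Outside the exceptional events, we have $\Lambda_v=(1+O(L^{-2}))\lambda_v$. By Lemmas D.1(b) and D.2, the last factor then equals

$$(1+O(L^{-2}))(\theta_i-\theta_j)(\xi_{v+1}-\xi_v).$$

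By Lemma D.3, tightness, and the Lipschitz bound on $\ln\nu_x$, the indicator has mean $(1+O(L^{-2}))\nu_{\xi_v}(i)\nu_{\xi_v}(j)\nu_{\xi_v}(k)$. Summing over at most $n$ indices and averaging over the positions proves (6).

The same computation with two items and without the last factor proves (7). ∎

### D.4. Proof of Theorem 5.1

The empirical values of $p_{i,j}$, $Q(i,j)$ and $Q(i,j,k)$, computed with the true names, are averages of independent variables in $[0,1]$. Since $T\ge n^{2B}\ln(2/\delta)$, Hoeffding's inequality shows that all of them are within $n^{1-B}$ of their means, with probability at least $1-\delta$. Work on this event.

By Proposition 3.2, all margins are at least a constant times $n^{-3\kappa-3}$. So Step 1 finds the true order, and the algorithm's statistics are the ones analyzed above. Equations (6) and (7) then hold with $\hat Q$ in place of $Q$.

Put $t_j=(\theta_1-\theta_j)/(\theta_1-\theta_n)$, and note that $\theta_1-\theta_n\ge1/(2\kappa)$. Since $U$ is symmetric, it cancels in Step 5, and (5) controls the additive errors. Hence

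$$\hat t_j=t_j+O(L^{-2})\qquad\text{for all }j.$$

By Definition 3.1, consecutive weights differ by $O(n^{-1/2})$. So for the index $j$ chosen in Step 6, both $\theta_j$ and $\theta_{j+1}$ equal $(\theta_1+\theta_n)/2+O(L^{-2})$. Equations (5) and (7), with the Lipschitz bound on $\ln H$, give

$$\frac{\hat Q(1,n)}{\hat Q(j,j+1)}=(1+O(1/L))\,\frac{4\theta_1\theta_n}{(\theta_1+\theta_n)^2}=1-\gamma^2+O(1/L),\qquad\gamma:=\frac{\theta_1-\theta_n}{\theta_1+\theta_n}.$$

Because $\gamma$ is bounded below by a positive constant, $\hat\gamma=\gamma+O(1/L)$. Finally,

$$\hat\theta_l=1+\gamma-2\gamma t_l+O(1/L)=\frac{2\theta_l}{\theta_1+\theta_n}+O(1/L)$$

for every $l$. Since $L$ is the integer part of the twentieth root of the input length, this is the claimed bound. ∎
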